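# The Minimax Regret of Decentralized Online Regression Over Random Graphs With Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the regret of decentralized online linear regression can be when nodes see one another's estimates only through noisy, randomly failing links. Zhang, Li and Fu proved the bound $\mathcal O(T^{1-\tau}\ln T)$, $\tau\in(0.5,1)$, for a regularized consensus plus innovation algorithm. We consider all algorithms, including nonlinear and interactive ones. On a path of $N$ nodes with one sensor, the minimax regret is
$$\Big(\frac{b^2}{4p}+o(1)\Big)\frac{\ln N}{\ln\ln N}\,\ln T$$
as $T\to\infty$ and then $N\to\infty$. Here $b$ is the additive noise intensity and $p$ is the probability that a link works. The upper bound allows multiplicative and martingale difference noises with only two moments. The same order is attainable on every strongly connected digraph with bounded, jointly observable random regressors. In contrast, the best gains and regularization sequence for the original algorithm give regret of order $N^3\ln T$ on the path.

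## I. Introduction

In decentralized online regression, the state of a node is both the prediction on which it is scored and the only signal that its neighbors receive. Over a noisy link, a node can make itself understood by moving its state away from its best estimate, but it pays for this in regret. This conflict is familiar from Witsenhausen's problem [1].

Kar *et al.* [2] analyzed consensus plus innovation estimation with imperfect communication, and Wang *et al.* [3] allowed dependent random graphs and regressors. Zhang *et al.* [4] added regularization and additive and multiplicative link noises, and obtained the regret bound $\mathcal O(T^{1-\tau}\ln T)$. They asked which regularization gives the optimal rate. Nonlinear and continuous-time variants appear in [5], [6]. These works analyze particular recursions, and so do not say how far the regret can be reduced.

Known limits concern other models. Qiu *et al.* [7] proved logarithmic regret lower bounds for adversarial losses and noiseless messages. Xu and Raginsky [8] bounded the Bayes risk when the channel inputs are not scored. Vives [9] and Da Col and Rojas [10] obtained learning rates for agents who follow prescribed estimation rules, and Brandl [11] treated arbitrary strategies with finitely many states and exactly observed actions.

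The closest results come from information theory. Polyanskiy and Wu [12] showed that a message survives a one-way chain of $N$ Gaussian relays only if their energy is at least of order $\ln N$. Kim *et al.* [13] gave non-matching bounds on the error exponent of a single Gaussian link with active noisy feedback. In our problem, information flows both ways along the whole chain, the precision must grow forever, and the algorithm chooses when to spend energy.

We prove a lower bound for all algorithms by exchanging the two sides of a cut between two runs of the network. We then construct an algorithm that matches it on the path, including the leading constant. To our knowledge, neither this constant nor the order $\ln N/\ln\ln N$ was known.

Several tools are borrowed. The divergence in our lower bound is twice the sum of the mutual information and the lautum information of Palomar and Verdú [14], and the product structure of interactive likelihoods is also used in [13]. Confirmation followed by rare retransmission comes from [13], [15]. Our tests follow Catoni [16] and use an inequality of Delyon [17]. Pulse position coding and medians of means are classical.

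Section II describes the model, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

*Notation:* $A\ge B$: the matrix $A-B$ is positive semi-definite; $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$; $\Pi$: the projection onto $[0,1]^n$; $C$: a constant independent of the network size and of time, which may change between lines; $C_N$: a constant that may also depend on $N$.

## II. Decentralized Online Regression With Noisy Links

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a digraph on $\mathcal V=\{1,\dots,N\}$, and let $x_0\in[0,1]^n$ be unknown. At instant $k\ge0$, node $i$ has a state $x_i(k)\in\mathbb R^n$ and observes $H_i(k)$ and
$$y_i(k)=H_i(k)x_0+v_i(k).$$
For each link $(j,i)\in\mathcal E$, it also observes $w_{ij}(k)\in\{0,1\}$ and, if $w_{ij}(k)=1$,
$$\mu_{ji}(k)=x_j(k)+f_{ji}(x_j(k)-x_i(k))\,\xi_{ji}(k).$$

**Definition 1.** An *algorithm* makes each $x_i(k)$ a measurable function of the observations of node $i$ before instant $k$ and of a common, independent random seed. It may depend on $\mathcal G$ and on the constants in the assumptions.

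The algorithm of [4] is
$$\begin{aligned}x_i(k+1)={}&(1-\lambda(k))x_i(k)+a(k)H_i^T(k)\big(y_i(k)-H_i(k)x_i(k)\big)\\&+b(k)\sum_{j:(j,i)\in\mathcal E}w_{ij}(k)\big(\mu_{ji}(k)-x_i(k)\big).\end{aligned}\tag{1}$$

Let $\mathscr F(k)$ be generated by the seed and all regressors, links and noises up to instant $k$. We assume the following.

**(A1)** $|f_{ji}(x)|\le\sigma\|x\|+b$, where $\sigma\ge0$ and $b>0$.

**(A2)** The noise process is independent of the regressor process. Given $\mathscr F(k-1)$, the stacked vector $v(k)$ and each $\xi_{ji}(k)$ have mean zero and covariance at most $I$.

**(A3)** The $w_{ij}(k)$ are i.i.d. Bernoulli variables with mean $p\in(0,1]$, independent of the noises and regressors.

Write $s^2=b^2/p$. Under (A2), $x_0$ minimizes the expected squared loss, and the regret defined in [4] equals
$$\mathrm{Regret}(i,T)=\frac12\sum_{k=0}^T\sum_{j=1}^N\mathbb E\|H_j(k)(x_i(k)-x_0)\|^2 .$$

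**Definition 2.** The *single-sensor model* has $n=1$, $H_1=1$, and $H_i=v_i=0$ for $i>1$. Its *Gaussian case* has $f_{ji}\equiv b$ and independent standard normal $v_1(k)$ and $\xi_{ji}(k)$. The *path* has the links $(i,i+1)$ and $(i+1,i)$, $1\le i<N$.

**Remark 1.** The single-sensor path is conditionally balanced, jointly connected and jointly observable, so Theorem 3 of [4] applies to it. Table I compares the results for its Gaussian case.

**Table I. Largest regret of a node on the path.**

| Source | Algorithms | Regret |
|---|---|---|
| [4] | (1), gains of order $k^{-\tau}$ | $\mathcal O(T^{1-\tau}\ln T)$ |
| Theorem 4 | (1), best gains and regularization | $\Theta(N^3)\ln T$ |
| Theorem 2 | best of all algorithms | $(\frac{s^2}{4}+o(1))\frac{\ln N}{\ln\ln N}\ln T$ |

## III. Main Results

Lemma 1 limits how reliably the two sides of a cut can agree, and Theorem 1 turns it into a regret bound. Theorems 2 and 3 show that this bound is attained. Theorem 4 treats algorithm (1).

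Consider the Gaussian case with $x_0$ drawn from a prior density. Fix instants $K<K'$ and a set $S\ni1$, and let $\partial S$ be the set of links with exactly one end in $S$. Let $\mathscr H$ be generated by the seed and all observations before $K$. Let $X$ consist of $x_0$ and the observations made in $S$ during $[K,K')$. Let $Y$ consist of those made outside $S$ during $[K,K')$. Given $\mathscr H$, let $(X',Y')$ be an independent copy of $(X,Y)$.

**Lemma 1.** Suppose that the states are square integrable. For a measurable set $B$, which may depend on $\mathscr H$, put
$$\alpha=\mathbb P\{(X,Y)\in B\mid\mathscr H\},\qquad\beta=\mathbb P\{(X,Y')\in B,\ (X',Y)\in B\mid\mathscr H\}.$$
Then
$$\beta\ln\frac1\alpha\le1+\frac1{s^2}\sum_{(j,i)\in\partial S}\ \sum_{k=K}^{K'-1}\mathrm{Var}(x_j(k)\mid\mathscr H)\quad\text{a.s.}$$

We say that $\mathcal G$ has *depth $D$ and width $m$* if $\mathcal V$ is partitioned into nonempty layers $\mathcal V_0\ni1,\mathcal V_1,\dots,\mathcal V_D$ such that each link stays in a layer or joins consecutive layers, and at most $m$ links join any two consecutive layers.

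**Theorem 1.** For each $\varepsilon>0$ there is $L_\varepsilon$ with the following property. Consider the Gaussian case on a digraph of depth $D$ and width $m$. Put $\Lambda=s^2(\ln D)/m$, and suppose that $\min\{D,\Lambda\}\ge L_\varepsilon$. Then, for every probability density $\pi$ on $[0,1]$ and all sufficiently large $T$, every algorithm satisfies
$$\max_i\int\mathrm{Regret}(i,T)\,\pi(x_0)\,dx_0>(1-\varepsilon)\frac{\Lambda}{2\ln\Lambda}\ln T.\tag{2}$$
Moreover, for every algorithm and almost every $x_0$,
$$\limsup_{T\to\infty}\ \max_i\frac{\mathrm{Regret}(i,T)}{\ln T}\ge(1-\varepsilon)\frac{\Lambda}{2\ln\Lambda}.$$

**Proof sketch.** Suppose that each node has cumulative squared error at most $c\ln T$. (I) There is a window $[K,RK)$, with $R$ of order $c$, in which the last layer learns $x_0$ much better than the sensor knew it at instant $K$. A typical node spends only about $c\ln c$ in this window. (II) The posterior means of the layers form a reverse martingale, so consecutive layers disagree with average probability at most $1/D$. (III) After an exchange between two runs they almost always disagree. Lemma 1 then forces $mc\ln c\gtrsim s^2\ln D$.

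For the single-sensor path, let
$$\mathcal R_N(T)=\inf_{\text{algorithms}}\ \sup\ \max_i\ \mathrm{Regret}(i,T),$$
where the supremum is over $x_0\in[0,1]$ and all intensity functions and noises satisfying (A1)–(A2).

**Theorem 2.** Fix $\sigma$, $b$ and $p$. As $N\to\infty$, both $\liminf_{T}\mathcal R_N(T)/\ln T$ and $\limsup_{T}\mathcal R_N(T)/\ln T$ equal
$$(1+o(1))\,\frac{b^2}{4p}\,\frac{\ln N}{\ln\ln N}.$$
The upper bound is attained without knowledge of $T$.

**Remark 2.** The constant can be read as follows. If each node spends squared error $E$ on an update, a link makes an undetected mistake with probability about $e^{-2E/s^2}$. This must be about $1/N$, so $E\approx\frac12s^2\ln N$. Updating whenever the sample size has grown by a factor $R$ costs $(E+CR)/(2\ln R)$ in regret per unit of $\ln T$. The best $R$ has $\ln R\sim\ln\ln N$. Multiplicative noise, heavy tails and dependence do not raise the leading term.

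The path is a worst network up to a constant factor, even when no node can identify $x_0$ alone.

**Theorem 3.** Let $\mathcal G$ be strongly connected and let (A1)–(A3) hold. Suppose that, almost surely and for all $k$ and $t$,
$$\sum_jH_j^T(k)H_j(k)\le\rho I,\qquad\sum_j\sum_{k=th}^{(t+1)h-1}\mathbb E[H_j^T(k)H_j(k)\mid\mathscr F(th-1)]\ge\theta I,$$
where $h$ is a positive integer and $\theta>0$. There are $C$ and $N_0$, depending only on $n,\rho,h,\theta,\sigma,b,p$, such that for $N\ge N_0$ some algorithm satisfies
$$\limsup_{T\to\infty}\ \max_i\frac{\mathrm{Regret}(i,T)}{\ln T}\le C\frac{\ln N}{\ln\ln N}.$$

**Theorem 4.** Consider algorithm (1), with a fixed initial state, in the Gaussian case on the path.

(I) For all deterministic real sequences $a(k)$, $b(k)$ and $\lambda(k)$,
$$\liminf_{T\to\infty}\ \sup_{x_0}\max_i\frac{\mathrm{Regret}(i,T)}{\ln T}\ge\frac{s^2(N-1)^3}{12}.$$

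(II) If $a(k)=p\,b(k)=N^2/(k+1)$ and $\lambda(k)=0$, then $\limsup_T\mathrm{Regret}(i,T)/\ln T\le(\frac12+s^2)N^3$ for every $i$.

**Remark 3.** On the path, regularization therefore improves neither the order in $T$ nor the order in $N$. This answers the tuning question of [4] for this network.

## IV. Examples

**Example 1.** Layer a cycle by undirected distance from the sensor. The depth is $\lfloor N/2\rfloor$, and the width is $2$ for the directed cycle and $4$ for the undirected cycle. By Theorems 1 and 3, the minimax coefficient of $\ln T$ is of order $\ln N/\ln\ln N$ in both cases. The same holds for grid strips of fixed width with the sensor at one end.

**Example 2.** Take the path with $N=101$, $b=0.1$ and $p=1/2$. The sensor's sample mean has regret $(\frac12+o(1))\ln T$. By Theorem 4, every tuning of (1) has worst-case regret above $1666\ln T$ for large $T$.

## V. Conclusions

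The regret bound of [4] can be improved to order $\ln T$, and no further. On the path, the best coefficient is of order $N^3$ for the original algorithm and is asymptotic to $b^2\ln N/(4p\ln\ln N)$ over all algorithms.

Our constructions use a known underlying digraph, a common clock and a start-up period that grows with $N$, so they are meant to identify the limit rather than to be practical. Three problems remain open: (i) the minimax regret when $N$ and $T$ grow together; (ii) the coefficient on wide networks, such as square grids; (iii) matching upper bounds for the dependent graph sequences of [4].

## Appendix A. Proofs of Theorems 1–4

**Proof of Theorem 1.** Let $0<\varepsilon<1/12$. We prove (2) with $12\varepsilon$ in place of $\varepsilon$. Put $c=(1-12\varepsilon)\Lambda/\ln\Lambda$, which we may assume is at least $1$. Let $e_i(k)=\mathbb E(x_i(k)-x_0)^2$, with $x_0\sim\pi$. Suppose that, for arbitrarily large $T$, some algorithm has $\sum_{k\le T}e_i(k)\le c\ln T$ for all $i$.

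*Step 1: choice of a window.* Choose $R=2^t\in[2c/\varepsilon^4,4c/\varepsilon^4)$, with $t$ an integer, and a node $i^*\in\mathcal V_D$. Put $S_l=\mathcal V_0\cup\dots\cup\mathcal V_{l-1}$ and
$$U(K)=\frac1{mD}\sum_{l=1}^D\sum_{(j,i)\in\partial S_l}\sum_{k=K}^{RK-1}e_j(k),\qquad V(K)=\sum_{k=RK/2}^{RK-1}e_{i^*}(k).$$
Let $K$ range over the $(1+o(1))\log_2T$ powers of two in $[\ln T,T/R]$. Each instant lies in at most $t$ of the windows defining $U$ and in at most one of those defining $V$. Hence $\sum_K(U(K)/t+\varepsilon V(K))\le(1+\varepsilon)c\ln T$. For large $T$, some term is at most $(1+2\varepsilon)c\ln2\le c$. For this $K$ and some $k^*<RK$,
$$U(K)\le(1+2\varepsilon)c\ln R,\qquad e_{i^*}(k^*)\le\frac{2c}{\varepsilon RK}\le\frac{\varepsilon^3}K.\tag{A.1}$$
We use the notation of Lemma 1 with $K'=RK$.

*Step 2: consecutive layers rarely disagree.* Let $Z_l$ be the observations of layer $l$ during $[K,RK)$, and let $M_l=\mathbb E[x_0\mid\mathscr H,Z_l,\dots,Z_D]$. The states of layer $l$ are functions of $(\mathscr H,Z_l)$. By the chain rule in time, the conditional density of $(x_0,Z_0,\dots,Z_D)$ has the form $F_0(x_0,Z_0)\prod_lF_l(Z_{l-1},Z_l)$. These variables thus form a Markov chain given $\mathscr H$, and $M_l$ is a function of $(\mathscr H,Z_l)$ alone.

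By (A.1), $\mathbb E(x_0-M_D)^2\le\varepsilon^3/K$. By orthogonality, each $\mathbb E(x_0-M_l)^2$ and the sum $\sum_l\mathbb E(M_{l-1}-M_l)^2$ obey the same bound. Put $\eta=\varepsilon/\sqrt K$. Let $\alpha_l$ and $\beta_l$ be the quantities of Lemma 1 for $S_l$ and $B=\{|M_{l-1}-M_l|>\eta\}$. Chebyshev's inequality gives
$$\sum_l\mathbb E\alpha_l\le\varepsilon,\qquad\mathbb P\{|x_0-M_l|>\eta\}\le\varepsilon.\tag{A.2}$$

*Step 3: exchanged layers usually disagree.* The law of $x_0$ given $\mathscr H$ depends only on $\bar y=K^{-1}\sum_{k<K}y_1(k)$. The density of $(x_0,\bar y)$ is $\pi(x)\varphi_K(y-x)$, where $\varphi_K$ is the $\mathcal N(0,1/K)$ density. By continuity of translations in $L^1$, its $L^1$ distance from $\pi(y)\varphi_K(y-x)$ tends to zero as $K\to\infty$. Under the latter density, given $\bar y$, any interval of length $6\eta$ contains $x_0$ with probability at most $6\varepsilon/\sqrt{2\pi}$. Thus $\mathbb P\{|x_0-x_0'|\le3\eta\}\le3\varepsilon$ for large $T$.

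Suppose that $|x_0-x_0'|>3\eta$, that $M_{l-1},M_l$ are within $\eta$ of $x_0$, and that $M'_{l-1},M'_l$ are within $\eta$ of $x_0'$. Then both exchanged pairs lie in $B$. By (A.2), $\mathbb E\beta_l\ge1-7\varepsilon$.

*Step 4: conclusion.* We have $\beta_l\ln(1/\alpha_l)\ge\beta_l\ln D-D\alpha_l$ and
$$\mathbb E\,\mathrm{Var}(x_j(k)\mid\mathscr H)\le\mathbb E(x_j(k)-\bar y)^2\le(1+\varepsilon)e_j(k)+\frac2{\varepsilon K}.$$
Take expectations in Lemma 1, average over $l$, and use (A.1)–(A.2). This gives
$$\Big(1-7\varepsilon-\frac2{\ln D}\Big)\Lambda\le(1+4\varepsilon)\,c\ln\frac{4c}{\varepsilon^4}+\frac{8c}{\varepsilon^5}.$$
As $\Lambda\to\infty$, the right side is at most $(1-8\varepsilon+o(1))\Lambda$. This is a contradiction for large $D$ and $\Lambda$, and (2) follows.

If the last assertion failed, there would be $T_0$ and a set of positive measure on which every regret is at most the right side of (2) for all $T\ge T_0$. The uniform density on this set would contradict (2). ∎

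**Proof of Theorem 2.** The lower bound is Theorem 1 with $D=N-1$ and $m=2$.

The upper bound uses the held values, pulses, codes and announcements of Appendix C. Fix $0<\varepsilon<1/8$, on which $C$ may depend, and let $N$ be large. Put
$$R=\Big\lceil\frac{\ln N}{\ln\ln N}\Big\rceil,\quad W=\lceil N^{\varepsilon^2/30}\rceil,\quad d=2+\Big\lceil\frac{30}{\varepsilon^2}\Big\rceil,\quad A^2=\frac{(1+\varepsilon)\ln N}{2(1-4\varepsilon)}.$$

*Step 1: the algorithm.* The held values $\hat x_i$ are initially zero. Updates start at the instants $K=K_0,K_0R,K_0R^2,\dots$, where $K_0$ is large in terms of $N$. An update takes at most $C_NK^{11/12}\le K$ instants. Since $R\ge4$, all states are constant during $[K/2,K)$.

Node $i\ge2$ first estimates $o_i=\sqrt K\hat x_{i-1}$. It averages the variables (C.1) for the link $(i-1,i)$ over $4d+1$ disjoint blocks in $[K/2,K)$, each of length at least $K/C$. It takes the median, applies $\Pi$, multiplies by $\sqrt K$ and rounds, obtaining $\hat o_i$. An inaccurate median requires $2d+1$ inaccurate blocks. Chebyshev's inequality, applied conditionally block by block, gives $\mathbb P\{|\hat o_i-o_i|>1+t\}\le Ct^{-4d-2}$. Hence
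$$\Xi_i:=(1+|\hat o_i-o_i|)^{2d}\quad\text{satisfies}\quad\mathbb E\,\Xi_i^2\le C.\tag{A.3}$$

In round 1, node 1 rounds $\sqrt K\,\Pi(\bar y)$ to an integer $q_1=c_1$ and announces it. Here $\bar y$ is the mean of its first $K$ measurements. Round $i=2,\dots,N$ has four parts.

1. Node $i-1$ sends $q_{i-1}$ by the $(d,\ln N)$ code, with references $o_i$ and $\hat o_i$. Node $i$ decodes a candidate $c_i$.
2. Node $i$ announces $c_i$. Both of its neighbors listen to this one announcement.
3. If the announcement of node $i-1$ does not support $c_i$, node $i$ sends an alarm, which is a pulse of strength $\ln N$. Node $i-1$ applies the $(\ln N)$-test to this slot.
4. Node $i-1$ resends $q_{i-1}$ if that test passes, if the announcement of node $i$ does not support $q_{i-1}$, or if $q_{i-1}\ne c_{i-1}$. It uses the $(2,N)$ code with reference $q_{i-1}$. In every case, node $i$ decodes these slots with reference $c_i$ and calls the result $q_i$.

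After round $N$, each node changes its held value to $\Pi(q_i/\sqrt K)$.

*Step 2: a crude error bound.* Let $\mathscr B_i$ be the past at the start of round $i$. All the $\Xi_j$ are $\mathscr B_1$-measurable. Put $\chi_i=c_i-q_{i-1}$ and $\eta_i=q_i-q_{i-1}$. Lemma C.2 gives
$$\mathbb E[|\chi_i|^d\mid\mathscr B_i]\le C\Xi_i/\ln N.\tag{A.4}$$
Since $\chi_i$ is an integer, this also bounds its lower moments and the probability that it is nonzero. Applying Lemma C.2 to part 4 gives
$$\mathbb E[\eta_i^2\mid\mathscr B_i]\le C\Xi_i/N+2\,\mathbb E[\chi_i^2\mathbf 1_{\text{no resend}}\mid\mathscr B_i]\le C\Xi_i.\tag{A.5}$$
The new held values therefore have mean square error at most $CN^2/K$, whatever happened in earlier updates.

Choose $\Delta>0$ with $\kappa(2\Delta)\le1+\varepsilon/2$, where $\kappa$ is defined below (C.1). Let $\Omega$ be the event that all neighboring held values differ by at most $\Delta$ at instant $K$. From the second update on, $\mathbb P(\Omega^c)\le CN^3R/K\le N^{-4}$.

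*Step 3: a sharp error bound.* On $\Omega$, Lemma C.3 applies. At a given neighbor, an announcement is misleading with probability at most $WN^{-(1+\varepsilon)/2}$. It fails to support its own value with probability at most $WN^{-\varepsilon^2/24}\le1/\ln N$.

If $\chi_i\ne0$ and there is no resend, one of three events occurs:

- $|\chi_i|\ge W$;
- an alarm is sent and missed;
- $0<|\chi_i|<W$, and the announcements of nodes $i-1$ and $i$ each mislead the other node.

Given $\mathscr B_{i-1}$, their contributions to the second moment of $\chi_i$ are at most $C\Xi_iW^{2-d}$, $C\Xi_i/N$ and $W^4N^{-1-\varepsilon}$, respectively. For the last bound we condition successively on the two announcements, which occupy disjoint times. Hence
$$\mathbb E[\eta_i^2\mid\mathscr B_{i-1}]\le C\Xi_i/N\quad\text{on }\Omega.\tag{A.6}$$

We have $|\eta_i|\le\eta_i^2$, and $\eta_j$ is $\mathscr B_{i-1}$-measurable for $j\le i-2$. For such $j$, two applications of (A.6) and (A.3) give $\mathbb E[|\eta_i\eta_j|\mathbf 1_\Omega]\le C/N^2$. For $|i-j|\le1$, Cauchy–Schwarz gives the bound $C/N$. On $\Omega^c$ we use (A.5), (A.3) and Cauchy–Schwarz. Altogether,
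$$\mathbb E\Big(\sum_i|\eta_i|\Big)^2\le C+CN^2\,\mathbb P(\Omega^c)^{1/2}\le C.$$
Thus $\mathbb E(q_i-\sqrt Kx_0)^2\le C$ for every $i$, from the second update on.

*Step 4: the cost.* From the third update on, an update adds the following to the expected cumulative squared error of a node.

- Its new held value is used for at most $2RK$ instants, which costs at most $CR$.
- Its announcement costs $s^2A^2$.
- Part 1 costs at most $C\ln\ln N$, by Jensen's inequality and $\mathbb E(q_{i-1}-o_i)^2\le CR$.
- Alarms and resends cost at most $C$.

For the last item, each alarm or resend costs $C\ln N$. In round $i$ it requires that one of $\chi_i,\chi_{i-1},\eta_{i-1}$ be nonzero (with $\chi_1=\eta_1=0$), that one of two announcements fail to support its own value, or that a silent alarm slot pass its test. By (A.4), (A.6) and the bound on $\mathbb P(\Omega^c)$, this has probability at most $C/\ln N$.

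At most $1+\ln T/\ln R$ updates start by instant $T$. Uniformly in $x_0$ and the noises,
$$\mathrm{Regret}(i,T)\le C_N+\frac{s^2A^2+CR}{2\ln R}\ln T.$$
Since $R=o(\ln N)$ and $\ln R\sim\ln\ln N$, letting $N\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

**Proof of Theorem 3.** We keep $R$ and the update instants of the preceding proof. At an update, node $j$ computes
$$P_j=\frac1K\sum_{k<K}H_j^T(k)H_j(k),\qquad\psi_j=\frac1K\sum_{k<K}H_j^T(k)\big(y_j(k)-H_j(k)\hat x_j\big).$$
Then $\psi_j=P_j(x_0-\hat x_j)+\bar v_j$, where $\bar v_j=K^{-1}\sum_{k<K}H_j^T(k)v_j(k)$. Let $P,\psi,\bar v$ be the sums over $j$. By (A2), $\bar v$ and each $\bar v_j$ have second moment at most $n\rho/K$.

*Collection.* Use a spanning tree directed towards node 1, leaves first. Node $j$ rounds the entries of $N^2(P_j,\sqrt K\psi_j)$ and adds the integers decoded from its children. It truncates each result to the alphabet $\mathcal Q$ and sends it by the $(2,1)$ code, with both references zero. Let $J$ be the sum of the absolute values of all rounding and decoding errors. Lemma C.2 gives $\mathbb E[J^2\mid\mathscr F(K-1)]\le CN^2$.

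Before truncation, every integer is bounded in absolute value by
$$CN^2\sum_j\big(\|P_j\|+\sqrt K\|\psi_j\|\big)+J.\tag{A.7}$$
Since $\|\psi_j\|\le C+\|\bar v_j\|$, Chebyshev's inequality shows that a truncation occurs with probability at most $C_NK^{-4/3}$. Otherwise, node 1 obtains $\hat P$ and $\hat\psi$ such that $\hat P-P$ and $\sqrt K(\hat\psi-\psi)$ have Frobenius norm at most $J/N^2$.

Node 1 replaces $\hat P$ by its Frobenius projection onto the symmetric matrices $\ge\frac\theta{2h}I$. By Azuma's inequality, $P$ lies in this convex set except with probability exponentially small in $K$. When it does, the projection does not increase the error. Node 1 then computes $\tilde x=\Pi(\hat x_1+\hat P^{-1}\hat\psi)$.

*Distribution.* The rounded coordinates of $N^3\sqrt K\tilde x$ are forwarded along a spanning tree directed away from node 1, by the $(2,N^{12})$ code. Each node $j$ sends them once to all its children, with references $N^3\sqrt K\hat x_j$. The children estimate these references by medians, as in (A.3), with fourth error moments at most $CN^{12}$. By Lemma C.2, each link adds an error of $L^2$ norm at most $C$. After rescaling and applying $\Pi$, the new held values satisfy
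$$\|\hat x_j^+-\tilde x\|_{L^2}\le CN^{-2}K^{-1/2}.\tag{A.8}$$

*Error and cost.* We have
$$\hat x_1+\hat P^{-1}\hat\psi-x_0=\hat P^{-1}\Big[(\hat P-P)(\hat x_1-x_0)+\sum_jP_j(\hat x_1-\hat x_j)+\bar v+\hat\psi-\psi\Big].$$
Put $\delta=\sqrt{K/R}\,\|\hat x_1-x_0\|_{L^2}$ and $\delta^+=\sqrt K\|\hat x_1^+-x_0\|_{L^2}$. The two exceptional events have probability $o(1/K)$, and held values are bounded. Using (A.8) for this update and the previous one, we obtain
$$\delta^+\le\frac{C\sqrt R}N\,\delta+C\le\frac\delta2+C\qquad(N\ge N_0).$$
After finitely many updates, all new held values therefore have mean square error at most $C/K$. By (A.7)–(A.8), each integer sent is then at expected distance at most $CN^3\sqrt R$ from its sender's reference. Each node sends at most $n^2+2n$ pulses per update, so an update costs it at most $C(\ln N+R)$ in squared error. Multiplying by $\rho/(2\ln R)$ gives the result. ∎

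**Proof of Theorem 4.** (I) Let $\mathcal R=\sup_{x_0}\max_i\mathrm{Regret}(i,T)$, and draw $x_0$ uniformly from $[0,1]$. The sum $X(k)=\sum_i(i-1)x_i(k)$ gives the sensor weight zero, so
$$X(k+1)=(1-\lambda(k))X(k)+b(k)O(k),$$
where $O(k)=\sum_{(j,i)\in\mathcal E}(i-1)w_{ij}(k)(\mu_{ji}(k)-x_i(k))$. Telescoping gives $O(k)=p(x_1(k)-x_N(k))+\zeta(k)$. Here $\zeta(k)$ has mean zero given $x_0$ and the past, and
$$\mathbb E\zeta^2(k)\ge pb^2\sum_{i=1}^{N-1}\big((i-1)^2+i^2\big)\ge\tfrac23pb^2(N-1)^3.$$

Let $r_k$ be the squared $L^2$ distance from $x_0$ to the span of $1,O(0),\dots,O(k-1)$, so that $r_0=1/12$. Let $u$ be the component of $p(x_1(k)-x_N(k))$ orthogonal to this span. Cauchy–Schwarz gives $r_k-r_{k+1}\le r_k\,\mathbb Eu^2/(\mathbb Eu^2+\mathbb E\zeta^2(k))$. Hence
$$\ln\frac{r_0}{r_T}\le\sum_{k<T}\frac{p^2\,\mathbb E(x_1(k)-x_N(k))^2}{\mathbb E\zeta^2(k)}\le\frac{12\,\mathcal R}{s^2(N-1)^3}.$$
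For each $k\le T$, the weighted average $X(k)/\sum_i(i-1)$ lies in the span defining $r_T$. By convexity, $r_T\le2\mathcal R/(T+1)$. Thus
$$\mathcal R\ge\frac{s^2(N-1)^3}{12}\ln\frac{T+1}{24\mathcal R},$$
which implies (I).

(II) Let $B$ be the Laplacian of the path plus $\mathrm{diag}(1,0,\dots,0)$. Then $(B^{-1})_{ij}=\min\{i,j\}$, so $\mathrm{tr}\,B^{-1}\le N^2$ and $N^2B\ge I$. The error vector satisfies
$$\delta(k+1)=(I-a(k)B)\delta(k)+a(k)\zeta(k),$$
where now $\zeta(k)$ is a martingale difference with covariance at most $(1+2s^2+C_N\mathbb E\|\delta(k)\|^2)I$. Taking squared norms first gives $\mathbb E\|\delta(k)\|^2=\mathcal O(1/k)$. Next, $\mathbb E[\delta(k)\delta^T(k)]\le\Sigma(k)$, where $\Sigma(0)=\|\delta(0)\|^2I$ and
$$\Sigma(k+1)=(I-a(k)B)^2\Sigma(k)+a^2(k)(1+2s^2+o(1))I.$$
Solving this in an eigenbasis of $B$ gives
$$k\Sigma(k)\to(1+2s^2)N^4(2N^2B-I)^{-1}\le(1+2s^2)N^2B^{-1}.$$
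The diagonal entries of $B^{-1}$ are at most $N$, and (II) follows by summation. ∎

## Appendix B. Proof of Lemma 1

Condition on $\mathscr H$ throughout. For each link observation, use Lebesgue measure plus an atom representing failure. States in $S$ are functions of $X$, and the other states are functions of $Y$. By the chain rule in time, the density of $(X,Y)$ is
$$\varrho(X,Y)=F_1(X)F_2(Y)\exp\Big(-\frac1{2b^2}\sum w_{ij}(k)(\mu_{ji}(k)-x_j(k))^2\Big).$$
Here and below, sums run over $(j,i)\in\partial S$ and $K\le k<K'$. In each term, the state $x=x_j(k)$ is determined by one of $X,Y$, and the observation $(w,\mu)$ belongs to the other. Therefore
$$\ln\frac{\varrho(X,Y)\varrho(X',Y')}{\varrho(X,Y')\varrho(X',Y)}=\frac1{2b^2}\sum\Big(w\big[(\mu-x')^2-(\mu-x)^2\big]+w'\big[(\mu'-x)^2-(\mu'-x')^2\big]\Big).$$
We have $\mu=x+b\xi$, and $(w,\xi)$ is independent of $(x,x')$. The same holds for the copy. The expectation of the last display is thus
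$$\frac p{b^2}\sum\mathbb E(x-x')^2=\frac2{s^2}\sum\mathrm{Var}(x_j(k)).$$
This expectation is the relative entropy of the law of $(X,Y,X',Y')$ with respect to that of $(X,Y',X',Y)$. The set $\{(x,y,x',y'):(x,y')\in B,\ (x',y)\in B\}$ has probability $\beta$ under the first law and $\alpha^2$ under the second. By data processing, the relative entropy is at least $2\beta\ln(1/\alpha)-\ln2$. ∎

## Appendix C. Key Lemmas

Each node $i$ has a *held value* $\hat x_i\in[0,1]^n$, which is its state unless it is sending. A *slot* consists of $2\ell$ consecutive instants, where $\ell=\lceil K^{1/4}\rceil$, and is reserved in advance for one sender.

Node $j$ sends a *pulse of amplitude $A$*, chosen before the slot, by adding $+sA/\sqrt{2\ell}$ and $-sA/\sqrt{2\ell}$ alternately to the first coordinate of its held value. The cross terms cancel, so the pulse increases $\sum_k\|x_j(k)-x_0\|^2$ by exactly $s^2A^2$. A silent slot has $A=0$. All amplitudes in Appendix A are at most $C_N\sqrt{\ln K}$. Hence $sA/\sqrt{2\ell}$ and $A^2/\ell$ are as small as we wish once $K_0$ is large.

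A receiver $i$ can compute
$$z(k)=x_i(k)+p^{-1}w_{ij}(k)(\mu_{ji}(k)-x_i(k)).\tag{C.1}$$
Given $\mathscr F(k-1)$, this has mean $x_j(k)$, and each coordinate has variance at most $s^2\kappa(\|x_j(k)-x_i(k)\|)$, where $\kappa(t)=(t^2+(\sigma t+b)^2)/b^2$.

For the $t$-th pair of instants in a slot, let $Y_t$ be the first coordinate of the earlier $z$ minus that of the later $z$, divided by $s\sqrt{2\ell}$. The held value cancels. Given the past before this pair,
$$\mathbb EY_t=A/\ell,\qquad\mathbb EY_t^2\le\nu/\ell,\tag{C.2}$$
whenever $\nu\ge\kappa(\|x_j-x_i\|)+A^2/\ell$ throughout the slot. The value $\nu_0=\kappa(\sqrt n+1)+1$ is always allowed. All probabilities below are conditional on the past before the slots concerned.

**Lemma C.1.** Let $g(y)=\ln(1+y+y^2/3)$, $u>0$ and $S=\sum_{t=1}^\ell g(uY_t)$. Under (C.2):

(i) if $A=0$, then $\mathbb P\{S\ge L\}\le\exp(\nu u^2/3-L)$;

(ii) for $0<\gamma\le\frac12$, $\mathbb P\{S<L\}\le\exp\big(-\gamma(uA-\nu u^2/6-L)+\frac43\gamma^2\nu u^2\big)$.

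*Proof.* In (i), each factor $e^{g(uY_t)}$ has conditional mean at most $1+\nu u^2/(3\ell)$. Apply Markov's inequality to $e^S$.

For (ii), note that $g\ge-\ln4$ and $|g'|\le2/\sqrt3$. Also $g(y)\ge y-y^2/6$, since the difference vanishes at zero and has derivative $y^3/(9+9y+3y^2)$. As $e^x\le1+x+x^2$ for $x\le1$,
$$e^{-\gamma g(y)}\le1-\gamma(y-y^2/6)+\tfrac43\gamma^2y^2.$$
Take successive conditional expectations and apply Markov's inequality to $e^{-\gamma S}$. ∎

A pulse of *strength* $L$ has amplitude $5\sqrt{\nu_0L}$. A slot passes the *$L$-test* if $S\ge2L$ with $u=\sqrt{L/\nu_0}$. By Lemma C.1 with $\gamma=\frac12$, a silent slot passes with probability at most $e^{-L}$, and a pulse of strength at least $L$ fails with probability at most $e^{-L}$.

For $d\ge2$ and $G\ge1$, the *$(d,G)$ code* uses one slot for each element of $\mathcal Q=\{r\in\mathbb Z:|r|\le K^{2/3}\}$. The sender has a reference $o\in\mathbb R$, and the receiver has a reference $\hat o\in\mathcal Q$. To send $q\in\mathcal Q$, the sender puts a pulse of strength $2(d+2)\ln(G(2+|q-o|))$ in slot $q$. The receiver applies to slot $r$ the $L_r$-test, where $L_r=(d+2)\ln(G(2+|r-\hat o|))$. Its output $\hat q$ is a passing slot farthest from $\hat o$, or $\hat o$ if no slot passes.

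**Lemma C.2.** If $q$ is sent, then $\mathbb E|\hat q-q|^d\le2^{d+1}(1+|\hat o-o|)^{2d}/G$. If nothing is sent, then $\mathbb E|\hat q-\hat o|^d\le1/G$.

*Proof.* We have $\sum_r|r-\hat o|^de^{-L_r}\le\frac2G\sum_{j\ge3}j^{-2}\le1/G$, which proves the second claim.

Suppose that $q$ is sent and $\hat q\ne q$. If $|\hat q-\hat o|\ge|q-\hat o|$, then the silent slot $\hat q$ has passed, and $|\hat q-q|\le2|\hat q-\hat o|$. This case contributes at most $2^d/G$.

Otherwise slot $q$ has failed, and $|\hat q-q|\le2|q-\hat o|$. Put $J=2+|q-o|$ and $\zeta=1+|\hat o-o|$, so that $2+|q-\hat o|\le J\zeta$. If $\zeta\le GJ$, the pulse has strength at least $L_q$, and the contribution is at most $2^d/G$. If $\zeta>GJ$, then $|q-\hat o|\le\zeta^2/G$, and the contribution is at most $2^d\zeta^{2d}/G$. ∎

An *announcement* of an integer $c$ uses $W$ slots, with a pulse of amplitude $A$ in slot $c\bmod W$. A slot is *high* if $\sum_tg(AY_t)\ge(\frac56-\varepsilon)A^2$. It is *low* if the same holds with $A/\ell-Y_t$ in place of $Y_t$. At a given receiver, the announcement *supports* $c'$ if slot $c'\bmod W$ is high and all other slots are low. It is *misleading* if it supports some $c'\not\equiv c\pmod W$.

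**Lemma C.3.** Let $0<\varepsilon<1/8$, and suppose that $\kappa(\|x_j-x_i\|)+A^2/\ell\le1+\varepsilon$ throughout an announcement of $c$. Then it fails to support $c$ with probability at most $We^{-\varepsilon^2A^2/12}$, and it is misleading with probability at most $We^{-(1-4\varepsilon)A^2}$.

*Proof.* The map $Y_t\mapsto A/\ell-Y_t$ exchanges the means $0$ and $A/\ell$, and (C.2) holds for both sequences with $\nu=1+\varepsilon$. Apply Lemma C.1(ii) with $u=A$ and $\gamma=\varepsilon/5$. The pulsed slot fails to be high, or a given silent slot fails to be low, each with probability at most $e^{-\varepsilon^2A^2/12}$. A union bound gives the first claim.

A misleading announcement requires the pulsed slot to be low and some silent slot to be high. By Lemma C.1(i), for a fixed silent slot each of these two events has probability at most $e^{-(1/2-2\varepsilon)A^2}$, given all earlier slots. Multiply the two bounds and sum over the silent slots. ∎
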